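# On the Exact Growth of Stable Rank under Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bit quantization tends to raise the stable rank of the matrices inside a language model. Huang et al. stated this as a theorem for every matrix with a power-law spectrum. That statement gives no size for the effect, and it fails for some singular vectors. We replace it with a sharp law for deterministic rounding that needs neither a noise model nor a power law. Fix any singular values, with stable rank $S=o(N/\log^3N)$ where $N$ is the smaller dimension, and draw the singular vectors uniformly. With high probability, a centered block-wise quantizer with relative distortion $D$ multiplies the stable rank by a factor between $(1-D\frac{S-1}{S+2})^{-1}$ and $(1-D)^{-1}$, up to a vanishing error. We refine both endpoints to values that explicit spectra attain, and we show that the whole spectrum flattens in the sense of majorization. If one scale is shared by the entire matrix, a power-law matrix of bounded stable rank acquires stable rank of exact order $\sqrt{\log N}$.

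## 1 Introduction

Four-bit formats such as MXFP4 and NVFP4 reduce the cost of training large language models, but they also change the spectra of the tensors they store. Huang et al. [1] measured this change in six architectures and found that the stable rank $S_r(A)=\|A\|_F^2/\|A\|_2^2$ rises in most layers. Their main result, Theorem 4.7, asserts that the quantized matrix $\tilde A$ satisfies $S_r(\tilde A)>S_r(A)$ whenever $A$ has the profile
$$\sigma_k(A)=\mu\min(k,r)^{-\alpha/2},\qquad \alpha>1.\tag{1}$$

Their proof infers that the tail gains relative energy from upper bounds on unsigned errors. Such bounds cannot fix the sign of the change. In fact, every profile (1) is realized by a matrix whose stable rank drops under block-wise rounding (Proposition 5.1). Rigorous results on related quantities exist for stochastic rounding [2, 3], but they use independent unbiased errors, which rounding to nearest does not provide.

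We show that the conclusion of [1] holds for all but a vanishing fraction of the matrices with given singular values, and we determine the size of the increase. The quantizer in [1] is described as block-wise, while its displayed step uses the largest entry of the whole matrix. We treat both readings.

**Contribution 1:** We identify the spectrum of a randomly rotated and deterministically quantized matrix, with non-asymptotic error bounds. The limiting spectrum is majorized by the original one, with an explicit gap and a criterion for equality.

**Contribution 2:** For block-wise scales, uniform singular vectors and any spectrum with $S=S_r(A)=o(N/\log^3N)$, we prove that, up to $o(1)$,
$$1-D\ \le\ \Lambda_-(S)\ \le\ \frac{S_r(A)}{S_r(\tilde A)}\ \le\ \Lambda_+(S)\ \le\ 1-D\,\frac{S-1}{S+2}.$$
The functions $\Lambda_\pm$ are explicit. The bound $\Lambda_-$ is attained for every $S>1$, and $\Lambda_+$ for every integer $S$.

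**Contribution 3:** For a single shared scale and the profile (1) with bounded stable rank, we prove $S_r(\tilde A)\asymp\sqrt{\log N}$. The gain is then unbounded.

Section 2 fixes the model and the tools. Section 3 describes the quantized spectrum, and Section 4 derives the growth of the stable rank. Section 5 gives an example and three counterexamples, and Section 6 lists what remains open. Appendix A discusses earlier work.

## 2 Preliminaries and Theoretical Foundations

### 2.1 Notations

For nonzero $A\in\mathbb R^{m\times n}$, put $N=\min(m,n)$ and
$$p_k(A)=\frac{\sigma_k(A)^2}{\|A\|_F^2},\qquad F_A(k)=\sum_{j\le k}p_j(A).$$
We abbreviate $p_k=p_k(A)$ and $S=S_r(A)=1/p_1$. Spectra are listed in decreasing order and padded with zeros. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\hat x=x/\|x\|$. The letters $g$ and $G$ denote standard Gaussian variables or vectors. Positive constants $c,C$ depend only on the quantizer unless stated otherwise.

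### 2.2 Statistical Structure of the Quantizer and the Matrix

**Assumption 2.1 (Block-wise quantizer).** The block size $b$ divides $m$. The map $Q:\mathbb R^b\to\mathbb R^b$ is measurable, $\|Q(z)\|\le C(1+\|z\|)$, and $\gamma=\mathbb E\|Q(G)\|^2/b>0$. To form $\tilde A$, each block $a_B$ of a nonzero column $a$ is replaced by $\varsigma Q(a_B/\varsigma)$, where $\varsigma=\|a\|/\sqrt m$.

The main example is block-wise symmetric uniform quantization with $b\ge2$:
$$Q(z)=s\cdot\operatorname{round}(z/s),\qquad s=\|z\|_\infty/L.\tag{2}$$
Here $\varsigma$ cancels, as it also does when the integer grid is replaced by the E2M1 grid. Formats that round the block scale are covered when they carry one outer scale $\varsigma$ per column.

Let $w_\ell$ be the fraction of $\mathbb E\|Q(G)\|^2$ carried by Hermite polynomials of total degree $\ell$. If $G,G'$ are jointly Gaussian with cross-covariance $\rho I$, Mehler's formula gives
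$$\mathbb E\langle Q(G),Q(G')\rangle=b\gamma\,\kappa(\rho),\qquad \kappa(\rho)=\sum_{\ell\ge0}w_\ell\rho^\ell.\tag{3}$$
The *relative distortion* is
$$D=1-w_1=\min_{M\in\mathbb R^{b\times b}}\frac{\mathbb E\|Q(G)-MG\|^2}{\mathbb E\|Q(G)\|^2}.$$

**Assumption 2.2 (Centering).** $\mathbb EQ(G)=0$ and $0<D<1$. In addition, $Q$ is odd almost everywhere or $D\le1/2$.

The map (2) qualifies for every $L\ge1$. It is odd, it is not linear, and $\mathbb E\langle G,Q(G)\rangle>0$.

**Assumption 2.3 (Orientation).** Let $A_0$ be any fixed matrix, scaled without loss of generality so that $\|A_0\|_F=1$. Let $O\in SO(m)$ and $O'\in SO(n)$ be independent and Haar distributed. We consider
$$\text{(H1)}\quad A=OA_0,\qquad\qquad\text{(H2)}\quad A=OA_0O'^{\,T}.$$

Model (H1) is an arbitrary matrix after a random rotation. Model (H2) has prescribed singular values and uniform singular vectors. All randomness lies in the rotations.

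### 2.3 Tools for Concentration on the Rotation Group

Let $O$ be Haar on $SO(d)$, $d\ge3$. Let $R$ be an independent rotation by a uniform angle in a uniformly chosen coordinate plane.

**Theorem 2.4 ([4, Section 6]).** The walk $O\mapsto RO$ has spectral gap $\frac{d+2}{2d(d-1)}$. In particular, every square-integrable $f$ satisfies
$$\operatorname{Var}f(O)\le d\;\mathbb E\big(f(RO)-f(O)\big)^2.$$

No smoothness is required, so this applies to rounding. For the matrix version, write $[Y]_q=(\mathbb E\operatorname{tr}|Y|^q)^{1/q}$.

**Theorem 2.5 (after [5]).** Let $f$ be a bounded function from $SO(d)$ to real symmetric matrices, and let $V=\mathbb E_R(f(RO)-f(O))^2$. For odd $q\ge3$,
$$[f-\mathbb Ef]_{2q}^2\le2dq^2\,[V]_q.$$

## 3 Spectrum of a Quantized Matrix

We first study a deterministic operator and then show that it governs the finite matrix. Proofs are in Appendix B.

### 3.1 Population Operator and Majorization

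Define a measure space $\Omega$ and a vector-valued function $x$ on it as follows.

- Under (H1), $\Omega$ indexes the nonzero columns of $A_0$ and carries counting measure, and $x(j)$ is the $j$-th column.
- Under (H2), $\Omega=\mathbb R^{\operatorname{rank}A}$ carries the standard Gaussian measure, and $x(g)=(\sqrt{p_j}\,g_j)_j$.

Write $\rho=\langle\hat x,\hat x'\rangle$. Let $T_\ell$ be the operator on $L^2(\Omega)$ with kernel $\|x\|\|x'\|\rho^\ell$. It is positive and has trace one. The eigenvalues of $T_1$ are the $p_j$, and its eigenfunctions $\phi_j$ are the right singular vectors under (H1) and the coordinates $g_j$ under (H2). Set
$$T=\sum_\ell w_\ell T_\ell,\qquad\lambda_k=\lambda_k(T),\qquad F^*(k)=\sum_{j\le k}\lambda_j.$$
Let $P_k$ denote both the projection onto $\phi_1,\dots,\phi_k$ and its kernel. When $w_0=0$, put
$$\chi(\rho)=\sum_{\ell\ge1}w_\ell\rho^{\ell-1},\qquad\Delta_k=\iint P_k^2\,\big(1-\chi(\rho)^2\big)\ \ge0.$$

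**Theorem 3.1.** Under Assumptions 2.1–2.3, every $k\le\operatorname{rank}A$ satisfies $\lambda_k\ge(1-D)p_k$ and
$$F^*(k)\le F_A(k)-\tfrac12(p_k-p_{k+1})\,\Delta_k.$$
If $\Delta_k=0$, then $F^*(k)=F_A(k)$. Under (H2),
$$\Delta_k\ge kD\,\frac{S-1}{S+2}.$$

Thus, at any gap $p_k>p_{k+1}$, flattening is strict exactly when $\Delta_k>0$. For odd $Q$ under (H1), this means that $P_k$ has a nonzero entry joining two nonparallel columns.

### 3.2 Singular Value Bounds

**Theorem 3.2.** Adopt Assumptions 2.1 and 2.3. Put $d=m$ under (H1) and $d=N$ under (H2). Let $0<\theta\le1/2$ and suppose $\varepsilon=\log^3(d/\theta)/d\le c$. With probability at least $1-\theta$, we have $\tilde A\ne0$ and
$$\max_k|p_k(\tilde A)-\lambda_k|\le C\big(\sqrt{\lambda_1\varepsilon}+\varepsilon\big),\qquad\sum_k\big(p_k(\tilde A)-\lambda_k\big)^2\le\frac{C}{\theta d}.$$

There is no condition on the aspect ratio or on the spectrum. The factor $\sqrt{\lambda_1}$ keeps the first bound useful until the stable rank is within $\log^3d$ of $d$.

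## 4 Sharp Growth of the Stable Rank

Proofs for this section are in Appendix C.

### 4.1 Block-wise Scales

For $S\ge1$ and integers $a\ge0$, define
$$\beta_a(S)=\prod_{j=1}^a\frac{2j+1}{2j+S},\qquad\psi_a(g)=\sqrt{w_{2a+1}}\;g\left(\frac{g^2}{g^2+S-1}\right)^{a},$$
and
$$\Lambda_+(S)=\sum_{a\ge0}w_{2a+1}\,\beta_a(S),\qquad\Lambda_-(S)=\Big\|\big(\mathbb E\,\psi_a(g)\psi_{a'}(g)\big)_{a,a'\ge0}\Big\|.$$
The $(0,0)$ entry of the last matrix is $w_1$, and $\beta_a\le3/(S+2)$ for $a\ge1$. Therefore
$$\Lambda_-(S)\ge1-D,\qquad\Lambda_+(S)\le1-D\,\frac{S-1}{S+2}.\tag{4}$$

**Theorem 4.1 (Main theorem).** Adopt Assumptions 2.1, 2.2 and (H2), with arbitrary singular values. Let $0<\theta\le1/2$ and $\varepsilon=\log^3(N/\theta)/N$, and suppose $S\varepsilon\le c$. With probability at least $1-\theta$,
$$\Lambda_-(S)-C\sqrt{S\varepsilon}\ \le\ \frac{S_r(A)}{S_r(\tilde A)}\ \le\ \Lambda_+(S)+C\sqrt{S\varepsilon}.$$
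Both bounds are sharp. For fixed $S$ and $N\to\infty$, the ratio converges in probability

1. to $\Lambda_+(S)$, if $S$ is an integer and $p_1=\dots=p_S=1/S$;
2. to $\Lambda_-(S)$, if $S>1$, $p_1=1/S$ and $p_2=\dots=p_N$.

So among spectra with a given stable rank, a flat low-rank spectrum gains least, and one spike above a diffuse tail gains most.

**Corollary 4.2.** Adopt Assumptions 2.1, 2.2 and (H2).

1. If $S\ge1+\eta$ with $\eta>0$, then with probability at least $1-2N\exp(-c_\eta(N/S)^{1/3})$,
$$S_r(\tilde A)\ge\Big(1+\frac D2\cdot\frac{S-1}{S+2}\Big)S_r(A).$$
For the profile (1), this probability tends to one whenever $r^\alpha/\log^3N\to\infty$.
2. If $S\to\infty$ and $S=o(N/\log^3N)$, then $S_r(\tilde A)/S_r(A)\to1/(1-D)$ in probability.
3. Take the profile (1) with $Nr^{-\alpha}$ bounded, and let $k_N=o(N^{1/(2\alpha+1)})$. With probability tending to one, $F_{\tilde A}(k)<F_A(k)$ for all $k\le k_N$.

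Part 1 is a quantitative form of the theorem of [1]. Its range of $S$ is optimal up to the logarithms, because $S_r(\tilde A)\le N$ always. Part 3 establishes, in the stated range, the energy inequality on which the argument of [1] rests.

### 4.2 One Scale for the Whole Matrix

**Theorem 4.3.** Fix an integer $L\ge3$ and constants $S_0\ge1$ and $\eta\in(0,1)$. Adopt (H2) with $m\asymp n$, $S\le S_0$ and $p_2\le(1-\eta)p_1$. Let
$$\tilde A=s\cdot\operatorname{round}(A/s),\qquad s=\max_{i,j}|A_{ij}|/L.$$
With probability tending to one as $N\to\infty$,
$$c\sqrt{\log N}\le S_r(\tilde A)\le C\sqrt{\log N},$$
where $c,C$ depend on $L$, $S_0$ and $\eta$.

This is the quantizer displayed in [1], including the four-bit case $L=7$. The profile (1) meets the hypotheses whenever its plateau carries bounded energy, that is, when $Nr^{-\alpha}$ is bounded.

## 5 Examples and Counterexamples

### 5.1 One-Bit Quantization

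For $b=1$ and $Q=\operatorname{sign}$, we have $\kappa(\rho)=\frac2\pi\arcsin\rho$ and $D=1-2/\pi$. Gauss's summation formula gives
$$\Lambda_+(S)=\frac2\pi\,{}_2F_1\!\left(\tfrac12,\tfrac12;1+\tfrac S2;1\right)=\frac{S\,\Gamma(S/2)^2}{\pi\,\Gamma((S+1)/2)^2}.$$
A matrix of stable rank $2$ therefore has limiting quantized stable rank between $\pi^2/4$ and $\pi$. The value $\pi^2/4$ is attained.

### 5.2 When the Stable Rank Falls

**Proposition 5.1.**

1. *Special singular vectors.* Use (2) with $b\ge3$, and let $N\ge3$. Any singular values with $\sigma_2>0$ are realized by a matrix with $S_r(\tilde A)<S_r(A)$.
2. *A shared scale with one rotation.* Use the quantizer of Theorem 4.3 and let $m=n$. For each $\alpha>1$ there is an $A_0$ with profile (1) such that, under (H1), $S_r(\tilde A)/S_r(A)\to0$ in probability.
3. *Bias.* Under Assumptions 2.1 and 2.3, if $\mathbb EQ(G)\ne0$, then $S_r(\tilde A)\le1/w_0+o(1)$ with probability tending to one as $N\to\infty$, however large $S$ is.

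Hence a condition on the singular vectors is necessary under both readings of [1], and centering is necessary in Theorem 4.1.

## 6 Conclusion and Future Work

For typical singular vectors, deterministic block-wise quantization raises the stable rank by a factor controlled by $S$ and the Hermite weights of the quantizer. A power law is not needed. A shared scale behaves differently and produces growth of order $\sqrt{\log N}$.

Several cases remain open. We do not know the optimal upper bound in Theorem 4.1 for noninteger $S$, or the behavior of a shared scale when $S\to\infty$. Our model also omits rounded block scales combined with a single outer scale, structured rotations such as Hadamard transforms, and training dynamics.

## Appendix A: More Related Works

### A.1 Rounding and Singular Values

Dexter et al. [2] showed that stochastic rounding lifts the smallest singular value of a very tall matrix. Ma, Yu and Drineas [3] extended this to constant aspect ratios. They also bounded the expected unnormalized tail energy under gap and small-perturbation conditions. These results concern random rounding of a fixed matrix and do not determine the change in stable rank.

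### A.2 Nonlinear Maps and Gram Matrices

The closest results come from neural kernels. Murray et al. [6] bound the effective rank of a power-series kernel from above. Our bounds $\lambda_1\ge w_1p_1$ and $\lambda_1\ge w_0$ are theirs in this setting. Joudaki and coauthors show that nonlinearities increase a determinant-based isometry measure [7] and the Rényi-2 effective rank [8] of correlation matrices.

Paquette, Xiao and Zhu [9] find eigenvalues up to constant factors for polynomial activations and power-law data. Speicher and Wendel [10] find limiting spectral distributions for entrywise functions of orthogonally invariant matrices. To our knowledge, the extremal functions $\Lambda_\pm$, the uniform gain (4) and the $\sqrt{\log N}$ law are new.

### A.3 Origin of the Techniques

Bapat and Sunder [11] proved that a Schur product with a correlation matrix has a majorized spectrum. This is the non-strict part of Theorem 3.1. Our gap estimate adds the curvature inequality of [12]. Comparing kernel matrices with integral operators follows [13]. The symmetrization behind Theorem 2.5 is due to Huang and Tropp [5], and we reproduce it for completeness.

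## Appendix B: Math Proof of the Spectrum of a Quantized Matrix

### B.1 A Gaussian Identity

Under (H2), put $\nu_j=p_j/p_1\in(0,1]$ and $y=x/\sqrt{p_1}=(\sqrt{\nu_j}g_j)_j$. Then $\sum_j\nu_j=S$. For $t\ge0$, let $\mathbb E_t$ be the expectation under which the $g_j$ are independent centered Gaussians of variance $v_j=(1+2t\nu_j)^{-1}$. Under $\mathbb E_t$, the coordinate $y_j$ has variance $\nu_jv_j\le v_1=(1+2t)^{-1}$.

For an integer $a\ge1$, writing $\|y\|^{-2a}$ as a Laplace integral gives, whenever the left side is absolutely convergent,
$$\mathbb E\frac{f(g)}{\|y\|^{2a}}=\int_0^\infty\frac{t^{a-1}}{(a-1)!}\,Z(t)\,\mathbb E_tf(g)\,dt,\qquad Z(t)=\prod_jv_j^{1/2}\le(1+2t)^{-S/2}.\tag{5}$$
The last inequality follows from $1+2t\nu\ge(1+2t)^\nu$ for $\nu\in[0,1]$.

### B.2 Proof of Theorem 3.1

Since $T\succeq w_1T_1$, we have $\lambda_k\ge(1-D)p_k$.

**The gap.** Let $f_\iota$ be the coordinates of $\bigoplus_{\ell\ge1}\sqrt{w_\ell}\,\hat x^{\otimes(\ell-1)}$, viewed as multiplication operators on $L^2(\Omega)$. Then $\sum_\iota f_\iota^2=1$. The map $\mathcal C(X)=\sum_\iota f_\iota Xf_\iota$ is positive, unital, trace preserving and self-adjoint for the trace pairing. It multiplies kernels by $\chi(\rho)$, so $T=\mathcal C(T_1)$. The same construction with $\rho^{\ell-1}$ in place of $\chi$ shows that
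$$\|T_\ell\|\le p_1\qquad(\ell\ge1).\tag{6}$$

Let $P$ be a rank-$k$ projection with $\operatorname{tr}(PT)=F^*(k)$, and put $z_j=\langle\phi_j,\mathcal C(P)\phi_j\rangle$. Then $0\le z_j\le1$, $\sum_jz_j\le k$ and $F^*(k)=\sum_jp_jz_j$. Hence
$$F_A(k)-F^*(k)=\sum_{j\le k}p_j(1-z_j)-\sum_{j>k}p_jz_j\ \ge\ (p_k-p_{k+1})\Big(k-\sum_{j\le k}z_j\Big).$$
The stated gap follows from
$$\sum_{j\le k}z_j=\operatorname{tr}\big(P\,\mathcal C(P_k)\big)\le\tfrac12\big(k+\|\mathcal C(P_k)\|_F^2\big)=k-\tfrac12\Delta_k.$$

**Equality.** We have $\chi>-1$ because $w_1>0$. So $\Delta_k=0$ forces $\chi(\rho)=1$ almost everywhere on $\{P_k\ne0\}$, and $\mathcal C(P_k)=P_k$. Then $F^*(k)\ge\operatorname{tr}(P_kT)=F_A(k)$.

**The bound under (H2).** For unit vectors $u,u'$, Wick's formula and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E_t\langle u',g\rangle^2\langle u,y\rangle^2&=\Big(\sum_ju_j'^2v_j\Big)\Big(\sum_ju_j^2\nu_jv_j\Big)+2\Big(\sum_ju_j'u_j\sqrt{\nu_j}\,v_j\Big)^2\\&\le\sum_ju_j'^2\big(v_jv_1+2\nu_jv_j^2\big).\end{aligned}$$
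Since $2\nu_jv_j^2=-dv_j/dt$ and $v_j\ge v_1$, integration by parts yields
$$\int_0^\infty\frac{v_jv_1+2\nu_jv_j^2}{(1+2t)^{S/2}}\,dt=1-(S-1)\int_0^\infty\frac{v_j\,dt}{(1+2t)^{S/2+1}}\le\frac3{S+2}.$$
By (5) with $a=1$, we get $\mathbb E\langle u',g\rangle^2\langle u,\hat y\rangle^2\le3/(S+2)$.

Here $P_k(g,g')=\sum_{j\le k}g_jg_j'$. Conditioning on $g'$ therefore gives $\mathbb E[P_k^2\rho^2]\le3k/(S+2)$, while $\mathbb EP_k^2=k$. By Jensen's inequality, $\chi^2\le\sum_\ell w_\ell\rho^{2\ell-2}\le1-D(1-\rho^2)$. Thus $\Delta_k\ge kD(S-1)/(S+2)$. ∎

### B.3 Proof of Theorem 2.5

Let $\bar O$ be an independent copy of $O$. Put $h=f(O)-f(\bar O)$ and $h'=f(RO)-f(\bar O)$. Since $q$ is odd, $\mathbb Eh^q=0$. Subadditivity of variance and Theorem 2.4, applied entrywise, give
$$\mathbb E\operatorname{tr}h^{2q}\le2d\,\mathbb E\|h^q-h'^q\|_F^2.$$
For reals, $(u^q-v^q)^2\le\frac{q^2}2(u-v)^2(u^{2q-2}+v^{2q-2})$. Expanding in eigenbases of $h$ and $h'$ gives
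$$\|h^q-h'^q\|_F^2\le\tfrac{q^2}2\operatorname{tr}\big[(h-h')^2(h^{2q-2}+h'^{\,2q-2})\big].$$
The pair $(h,h')$ is exchangeable. By Hölder's inequality,
$$[h]_{2q}^{2q}\le2dq^2\,\mathbb E\operatorname{tr}(Vh^{2q-2})\le2dq^2[V]_q[h]_{2q}^{2q-2}.$$
Finally, $[f-\mathbb Ef]_{2q}\le[h]_{2q}$ by Jensen's inequality. ∎

### B.4 Two Lemmas on Haar Matrices

**Lemma B.1.** Let $O$ be Haar on $SO(d)$, with $b\mid d$ and $d\ge3b$. Denote its consecutive blocks of $b$ rows by $O_B$. Fix a matrix $H$ with $d$ rows and $\|H\|_F=1$. Let $X$ be a measurable map into positive operators on a separable Hilbert space such that
$$\operatorname{tr}X(O_B)\le\tfrac12\big(\|O_BH\|_F^2+1/d\big).$$
Then $W=\sum_BX(O_B)$ satisfies $\mathbb E\|W-\mathbb EW\|_F^2\le C/d$. For $0<\theta\le1/2$ and $\varepsilon=\log^3(d/\theta)/d$, with probability at least $1-\theta/9$,
$$\|W-\mathbb EW\|\le C\big(\sqrt{\varepsilon\|\mathbb EW\|}+\varepsilon\big).$$

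*Proof.* By compression and monotone convergence, we may assume that the Hilbert space is finite-dimensional. Let $X_R(O)$ be the sum of $X(O_B)$ over the one or two blocks that meet the plane of $R$. Then
$$W(RO)-W(O)=X_R(RO)-X_R(O).$$
The sum of $\|O_BH\|_F^2$ over these blocks is unchanged by $R$.

Each $\|O_BH\|_F^2$ is a nonnegative combination, of total weight $b$, of variables distributed as $O_{11}^2$. Its $L^{2q}$ norm is therefore at most $4bq/d$. With $q=1$, Theorem 2.4 gives the Frobenius bound.

Now let $q$ be the least odd integer with $q\ge\log(d/\theta)$. Put $\omega=\max_B\|O_BH\|_F^2+1/d$, so that $\|\omega\|_{L^{2q}}\le Cq/d$. Both $X_R(O)$ and $X_R(RO)$ are positive with trace at most $\omega$. The operator $V$ of Theorem 2.5 thus satisfies
$$V\preceq2\omega\,\mathbb E_R\big[X_R(O)+X_R(RO)\big].$$

To bound this average, order the blocks at random and form $J=\lfloor d/(2b)\rfloor$ disjoint pairs. In each pair, pick one coordinate uniformly from the first block. Pick another uniformly from the rest of that block with probability $(b-1)/(d-1)$, and from the second block otherwise. Rotate the chosen plane by a uniform angle.

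The resulting rotations $R_1,\dots,R_J$ each have the law of $R$, and they touch disjoint blocks. With $U=R_1\cdots R_J$, we get $\sum_iX_{R_i}(O)\preceq W(O)$ and $\sum_iX_{R_i}(R_iO)\preceq W(UO)$. Therefore
$$V\preceq\frac{2\omega}J\big[W(O)+\mathbb E_UW(UO)\big].$$

Since $\operatorname{tr}W\le1$ and $q\ge\log d$, we have $(\operatorname{tr}W^q)^{1/q}\le\|W\|^{1-1/q}\le e(\|W\|+1/d)$. Let $\delta$ be the $L^{2q}$ norm of $\|W-\mathbb EW\|$. Because $UO$ is Haar, Cauchy–Schwarz and Jensen give
$$[V]_q\le Cqd^{-2}\big(\|\mathbb EW\|+\delta+1/d\big).$$
Theorem 2.5 now yields $\delta^2\le C\varepsilon(\|\mathbb EW\|+\delta+1/d)$, so $\delta\le C(\sqrt{\varepsilon\|\mathbb EW\|}+\varepsilon)$. By Markov's inequality, the deviation exceeds $e\delta$ with probability at most $e^{-2q}\le\theta/9$. ∎

**Lemma B.2.** Let $m\ge2(b+3)$ and let $u,v\in\mathbb R^m$ be unit vectors. Denote by $\tilde u,\tilde v$ the quantized versions of $Ou,Ov$. Then
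$$|\mathbb E\langle\tilde u,\tilde v\rangle-\gamma\kappa(\langle u,v\rangle)|\le C/m.$$

*Proof.* By invariance, take $u,v$ in the span of the first two coordinates. Let $M$ be the upper left $b\times2$ corner of $\sqrt m\,O$. The expectation equals $\mathbb Ef(M)$, where
$$f(M)=\langle Q(Mu),Q(Mv)\rangle/b,\qquad|f(M)|\le C(1+\|M\|_F^2).$$
For Gaussian $M$, it would equal $\gamma\kappa(\langle u,v\rangle)$ by (3).

By [14], the density of $M$ is proportional to $\varphi(t_1)\varphi(t_2)$. Here $t_1,t_2$ are the eigenvalues of $M^TM$ and $\varphi(t)=(1-t/m)_+^{(m-b-3)/2}\le e^{-t/4}$. For $t\le m/2$ we have $|\log\varphi(t)+t/2|\le C(t+t^2)/m$, and for larger $t$ we have $1\le2t/m$. In both cases,
$$|\varphi(t)-e^{-t/2}|\le Cm^{-1}(1+t^2)e^{-t/4}.$$
The unnormalized Haar and Gaussian densities thus differ by at most $Cm^{-1}(1+\|M\|_F^4)e^{-\|M\|_F^2/4}$. Integrating against $f$ and against $1$ proves the lemma. ∎

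### B.5 Proof of Theorem 3.2

The condition $\varepsilon\le c$ makes $d$ large enough for both lemmas. Put $W=\tilde A^T\tilde A/\gamma$.

**Model (H1).** Column norms do not depend on $O$. The block of rows $\tilde A_B$ is therefore a function of $O_B$, and $\|\tilde A_B\|_F^2\le C(\|O_BA_0\|_F^2+1/m)$. Lemma B.1 applies to constant multiples of $W$ and of $\operatorname{tr}W$. Lemma B.2 and $\|A_0\|_F=1$ give $\|\mathbb EW-T\|_F+|\mathbb E\operatorname{tr}W-1|\le C/m$.

By the inequalities of Weyl, Hoffman–Wielandt and Markov, the following hold with probability at least $1-\theta$:
$$\begin{gathered}\max_k|\lambda_k(W)-\lambda_k|\le C(\sqrt{\lambda_1\varepsilon}+\varepsilon),\qquad|\operatorname{tr}W-1|\le C\sqrt\varepsilon,\\ \sum_k(\lambda_k(W)-\lambda_k)^2+(\operatorname{tr}W-1)^2\le\frac C{\theta d}.\end{gathered}\tag{7}$$

**Model (H2).** Let $o_j'$ be the rows of $O'$, and define
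$$\Phi(z)=\|z\|\bigoplus_{\ell\ge0}\sqrt{w_\ell}\,\hat z^{\otimes\ell},\qquad\Phi(0)=0.$$
Given $O'$, the first case compares $W$ with the Gram matrix of the vectors $\Phi(A_0o_j')$. That matrix has the same nonzero eigenvalues as
$$W'=\sum_j\Phi(A_0o_j')\otimes\Phi(A_0o_j').$$
Lemma B.1 applies to $W'/2$, with $b=1$ and $H=A_0^T$.

The map $\Phi$ is positively homogeneous, and $\|G\|$ is independent of $\hat G$. So $\mathbb EW'=\mathbb E\,\Phi(A_0G)\otimes\Phi(A_0G)$, whose nonzero eigenvalues are those of $T$. On the event of Lemma B.1, $\|W'\|\le C(\lambda_1+\varepsilon)$. Combining the two comparisons gives (7) with $d=N$, since $\log^3(d'/\theta)/d'\le C\varepsilon$ for all $d'\ge N$.

**Normalization.** For small $c$, (7) gives $\operatorname{tr}W\ge1/2$ and $p_1(\tilde A)\le C(\lambda_1+\varepsilon)$. Both claims now follow from
$$|p_k(\tilde A)-\lambda_k(W)|=p_k(\tilde A)\,|1-\operatorname{tr}W|.\qquad∎$$

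## Appendix C: Math Proof of the Growth of the Stable Rank

### C.1 Proof of Theorem 4.1

We have $S_r(A)/S_r(\tilde A)=S\,p_1(\tilde A)$ and $\lambda_1\le1/S$. By Theorem 3.2, the ratio is within $C\sqrt{S\varepsilon}$ of $S\lambda_1$. It remains to study $S\lambda_1$. We use the notation of Section B.1.

**Step 1: only odd degrees matter.** The operators $T_\ell$ with odd $\ell$ are supported on odd functions, and those with even $\ell$ on even functions. By (6) and Assumption 2.2, the even part of $T$ has norm at most $p_1\sum_{\ell\text{ even}}w_\ell\le w_1p_1$. The odd part has norm at least $w_1p_1$. Hence
$$\lambda_1=\|T_{\rm odd}\|,\qquad T_{\rm odd}=\sum_aw_{2a+1}T_{2a+1}.$$

**Step 2: the upper bound.** We claim that $\|T_\ell\|\le p_1\beta_{(\ell-1)/2}(S)$ for odd $\ell$. This is clear for $\ell=1$, so let $\ell\ge3$.

For a set $E$ of coordinates, let $L^2_E$ consist of the functions that are odd in each coordinate of $E$ and even in the others. These spaces decompose $L^2(\Omega)$ orthogonally, and $T_\ell$ preserves them.

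Expand $\langle y,y'\rangle^\ell$ into monomials $\prod_j(y_jy_j')^{n_j}$. On $L^2_E$, the operator $T_\ell$ acts through the kernel $k_E$ that keeps the monomials with $n_j$ odd exactly for $j\in E$. This kernel vanishes unless $i=|E|$ is odd and at most $\ell$. It has the sign of $y^Ey'^E$, where $y^E=\prod_{j\in E}y_j$.

Take $h(y)=y^E/\|y\|^{i-1}\in L^2_E$. The sign property gives
$$\mathbb E_y\,|k_E(y',y)|\,|h(y)|=|T_\ell h(y')|.$$
By Schur's test, a pointwise bound $|T_\ell h|\le\lambda|h|$ therefore implies that $T_\ell$ has norm at most $\lambda$ on $L^2_E$.

Put $u=\hat y'$ and $a=(\ell+i-2)/2\ge1$. Then
$$T_\ell h(y')=p_1\|y'\|\;\mathbb E\frac{\langle u,y\rangle^\ell\,y^E}{\|y\|^{2a}}.$$
Gaussian integration by parts in the coordinates of $E$ gives
$$\big|\mathbb E_t\langle u,y\rangle^\ell y^E\big|=\frac{\ell!}{(\ell-i)!}\,|u^E|\Big(\prod_{j\in E}\nu_jv_j\Big)\mathbb E_t\langle u,y\rangle^{\ell-i}\le\frac{\ell!}{(\ell-i)!!}\,v_1^{a+1}|u^E|.$$
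Moreover, $\ell!/(\ell-i)!!\le(\ell+i-1)!!=(2a+1)!!$. Indeed, equality holds at $i=1$, and raising $i$ by two multiplies the two sides by $\ell-i$ and $\ell+i+1$.

Since $\|y'\|u^E=h(y')$, identity (5) yields
$$|T_\ell h|\le p_1|h|\,\frac{(2a+1)!!}{(a-1)!}\int_0^\infty\frac{t^{a-1}\,dt}{(1+2t)^{a+1+S/2}}=p_1\beta_a(S)\,|h|.$$
The claim follows because $\beta_a$ is nonincreasing in $a$ and $a\ge(\ell-1)/2$. Summing over $\ell$ gives $S\lambda_1\le\Lambda_+(S)$.

**Step 3: the lower bound.** Compress $\mathbb E\,\Phi(x)\otimes\Phi(x)$ to the span of the orthonormal tensors $e_1^{\otimes(2a+1)}$. With $Y=\sum_{j\ge2}\nu_jg_j^2$, the resulting matrix has entries
$$p_1\sqrt{w_{2a+1}w_{2a'+1}}\;\mathbb E\Big[g_1^2\Big(\frac{g_1^2}{g_1^2+Y}\Big)^{a+a'}\Big].$$
The integrand is convex in $Y$, which is independent of $g_1$ and has mean $S-1$. Each entry is therefore at least $p_1\mathbb E\psi_a\psi_{a'}\ge0$. The norm of a nonnegative matrix is monotone in its entries, so $S\lambda_1\ge\Lambda_-(S)$.

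**Step 4: sharpness.** If every $\nu_j$ equals one and $E=\{1\}$, each estimate of $T_\ell h$ in Step 2 is an equality. Thus $T_{2a+1}y_1=p_1\beta_a(S)y_1$ for all $a$, and $S\lambda_1=\Lambda_+(S)$.

Next let $\nu_j=(S-1)/(N-1)$ for $2\le j\le N$, and realize all the operators on one infinite Gaussian sequence. As $N\to\infty$, we have $\|y\|^2\to g_1^2+S-1$ and $\langle y,y'\rangle\to g_1g_1'$ in probability. So the kernel of $S\,T_{\rm odd}$ converges in probability to $\sum_a\psi_a(g_1)\psi_a(g_1')$. These kernels are bounded in $L^4$, so the convergence holds in Hilbert–Schmidt norm. The limit operator has norm $\Lambda_-(S)$.

Taking $\theta=1/N$ in Theorem 3.2 gives both limits in probability. ∎

### C.2 Proof of Corollary 4.2

For part 1, take $\theta=N\exp(-c_\eta(N/S)^{1/3})$. The claim is vacuous if $\theta>1/2$. Otherwise $S\varepsilon=c_\eta^3$, and for small $c_\eta$, Theorem 4.1 and (4) give
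$$\frac{S_r(A)}{S_r(\tilde A)}\le1-\frac D2\cdot\frac{S-1}{S+2}.$$
The profile (1) with $r\ge2$ has $1+2^{-\alpha}\le S\le\frac\alpha{\alpha-1}+Nr^{-\alpha}$, which gives the last assertion.

Part 2 follows from Theorem 4.1 and (4) with $\theta=1/N$.

In part 3, $S$ is bounded and $k_N<r$ for large $N$. Theorem 3.1 gives $F_A(k)-F^*(k)\ge c'k^{-\alpha}$ for $k\le k_N$, with $c'>0$ independent of $k$ and $N$. Theorem 3.2 and Cauchy–Schwarz give $|F_{\tilde A}(k)-F^*(k)|\le C\sqrt{k/(\theta N)}$ for all $k$. Let $\theta\to0$ slowly enough that $k_N^{2\alpha+1}=o(\theta N)$. ∎

### C.3 Proof of Theorem 4.3

Constants here may depend on $L,S_0,\eta$. Let $o_i,o_j'$ be the rows of $O,O'$. Put
$$\bar a_{ij}=\frac{\sqrt{mn}\;o_i^TA_0o_j'}{\sigma_1(A)},\qquad\xi_j=\frac{\sqrt n\,\|A_0o_j'\|}{\sigma_1(A)},\qquad\zeta=\sqrt m\,O_{11}.$$
Given $O'$, the entry $\bar a_{ij}$ is distributed as $\xi_j\zeta$.

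**Step 1: tails.** Write $\|y\|^2=g_1^2+Y$ as above. For $v\ge0$ we have $\mathbb P(g^2>v)\asymp(1+v)^{-1/2}e^{-v/2}$. It follows that
$$\mathbb P(g_1^2>v-Y\mid Y)\le C(1+Y)^{1/2}e^{Y/2}\,\mathbb P(g^2>v).$$
The hypotheses bound $\mathbb Ee^{(1+\eta)Y/2}=\prod_{j\ge2}(1-(1+\eta)\nu_j)^{-1/2}$ by a constant. Hence $\mathbb P(\|y\|>v)\asymp\mathbb P(|g|>v)$ for all $v\ge0$.

Represent $o_i=\hat G$ and $o_j'=\hat G'$. Outside an event of probability $O(e^{-cN^{1/3}})$, both $\sqrt m/\|G\|$ and $\sqrt n/\|G'\|$ lie within $N^{-1/3}$ of one. Such factors move a level $\tau=O(\log N)$ by $o(1)$. Therefore, uniformly for $1\le\tau\le\log(mn)$,
$$\mathbb P(|\bar a_{ij}|>\tau)\asymp\frac{e^{-\tau}}{\sqrt\tau},\qquad\sup_{v>0}\mathbb P(|\zeta|>\tau/v)\,\mathbb P(\xi_j\ge v)\le C\frac{e^{-\tau}}\tau.\tag{8}$$
The first estimate is the tail of a product of two independent standard Gaussians. The second uses $\mathbb P(|g|>z)\le e^{-z^2/2}/z$ and $v^2+\tau^2/v^2\ge2\tau$.

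**Step 2: a fixed level.** Write $\mathcal E$ for any random error of $L^2$ norm $O(N^{-1/2})$, uniformly in $\tau$. For bounded $f$, rotating two rows of $O$ or of $O'$ changes $\frac1{mn}\sum_{i,j}f(o_i,o_j')$ by $O(1/m)$ or $O(1/n)$, respectively. Theorem 2.4 and subadditivity of variance give
$$\frac1{mn}\sum_{i,j}f(o_i,o_j')=\mathbb Ef(o_1,o_1')+\mathcal E.\tag{9}$$
Let $M_\tau$ be the matrix with entries $\mathbf 1\{|\bar a_{ij}|>\tau\}$. We claim that
$$\frac{\|M_\tau\|_F^2}{mn}=\mathbb P(|\bar a_{11}|>\tau)+\mathcal E,\qquad\frac{\|M_\tau\|^2}{mn}\le C\frac{e^{-\tau}}\tau+\mathcal E.\tag{10}$$

The first part is (9). For the second, let $\delta_j$ be the fraction of ones in column $j$, and put
$$\pi_j=\mathbb E[\delta_j\mid O']=\mathbb P(|\zeta|>\tau/\xi_j\mid O').$$
Theorem 2.4 gives $\mathbb E(\delta_j-\pi_j)^2\le C/m$. The $(j,j')$ entry of $M_\tau^TM_\tau/m$ lies between $0$ and $\min(\delta_j,\delta_{j'})$. Replacing $\delta$ by $\pi$ and measuring the change in Frobenius norm, we obtain
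$$\frac{\|M_\tau\|^2}{mn}\le\frac1n\big\|\big(\min(\pi_j,\pi_{j'})\big)_{j,j'}\big\|+\mathcal E=\|W\|+\mathcal E,$$
where $W=\frac1n\sum_j\mathbf 1_{[0,\pi_j]}\otimes\mathbf 1_{[0,\pi_j]}$ acts on $L^2[0,1]$.

Lemma B.1, applied to $W/2$, gives $\|W\|=\|\mathbb EW\|+\mathcal E$. The kernel of $\mathbb EW$ is $\mathbb P(\pi_1\ge\max(u,u'))$. Since $\pi_1$ is a continuous nondecreasing function of $\xi_1$, (8) bounds this kernel by $Ce^{-\tau}/(\tau\max(u,u'))$. Schur's test with $u^{-1/2}$ shows that the kernel $1/\max(u,u')$ has norm at most $4$. This proves (10).

**Step 3: a large rectangle.** Let $u_*,v_*$ be top singular vectors of $A_0$. Then
$$G^TA_0G'/\sigma_1(A)=\langle G,u_*\rangle\langle G',v_*\rangle+Y',$$
where $Y'$ is independent of the two inner products and has mean zero and variance $S-1$. Choose a constant $K>2$ with $\mathbb P(|Y'|>K-2)\le1/(2L+2)$. Put $z=\sqrt{\tau+K}$ and $\pi_*=\mathbb P(g>z)$, so that $\pi_*^2\asymp e^{-\tau}/\tau$. Define
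$$\mathcal I=\{i:\sqrt m\langle o_i,u_*\rangle>z\},\qquad\mathcal J=\{j:\sqrt n\langle o_j',v_*\rangle>z\}.$$
Off the exceptional event of Step 1, the conditions $i\in\mathcal I$, $j\in\mathcal J$ and $|Y'|\le K-2$ imply $\bar a_{ij}>\tau+1$. By (9), each of $|\mathcal I|/m$ and $|\mathcal J|/n$ equals $(1+o(1))\pi_*+\mathcal E$, and
$$\frac1{mn}\sum_{i\in\mathcal I,\,j\in\mathcal J}\big(1-(L+1)\mathbf 1\{\bar a_{ij}\le\tau+1\}\big)\ge\big(\tfrac12-o(1)\big)\pi_*^2+\mathcal E.\tag{11}$$

**Step 4: the random step size.** Consider the integer levels $1\le\tau\le\frac16\log(mn)+2$. By Chebyshev's inequality and a union bound, with probability tending to one all the errors $\mathcal E$ above are at most $N^{-2/5}$ in absolute value. This is $o(e^{-\tau}/\tau)$, because $m\asymp n$ makes $e^{-\tau}$ at least of order $N^{-1/3}$.

The threshold for rounding to zero is $t=\max_{i,j}|\bar a_{ij}|/(2L)$. By (8) and a union bound, $\max|\bar a_{ij}|\le\log(mn)$ with probability tending to one. Since $L\ge3$, this gives $t\le\frac16\log(mn)$. By (10), $M_\tau\ne0$ at the largest level, so $t\ge\log(mn)/(12L)$.

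Take the integer $\tau$ with $\tau<t\le\tau+1$. Then $\tau\asymp\log N$, and entrywise
$$M_{\tau+1}\le|\tilde A|/s\le L\,M_\tau.$$
By (8) and (10),
$$\|\tilde A\|_F^2\asymp s^2mn\,\frac{e^{-\tau}}{\sqrt\tau},\qquad\|\tilde A\|^2\le Cs^2mn\,\frac{e^{-\tau}}\tau.$$
Each $\tilde A_{ij}/s$ is at least the corresponding summand in (11). Testing $\tilde A$ against the indicators of $\mathcal I$ and $\mathcal J$ gives $\|\tilde A\|\ge cs\sqrt{mn}\,\pi_*$, which matches the upper bound. Hence $S_r(\tilde A)\asymp\sqrt\tau\asymp\sqrt{\log N}$. ∎

### C.4 Proof of Proposition 5.1

*Part 1.* Start from the diagonal matrix of singular values. Rotate rows 2 and 3 by an angle $\vartheta$ with $0<\tan\vartheta<1/(2L)$. Each block keeps its largest entry exactly, and the two off-diagonal entries round to zero. So $\tilde A$ is diagonal, with $\sigma_2$ and $\sigma_3$ multiplied by $\cos\vartheta$. The operator norm is unchanged and the Frobenius norm is smaller.

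*Part 2.* Let $A_0$ be diagonal with profile (1) and $r=\lceil\log^2m\rceil$. The first column of $OA_0$ gives $s\ge\mu/(L\sqrt m)$. With probability tending to one, $\max|O_{ij}|\le3\sqrt{(\log m)/m}$. The entries in columns $k\ge r$ are then at most $3\mu(\log m)^{1/2-\alpha}/\sqrt m<s/2$ in absolute value, for large $m$, and they round to zero. Thus $S_r(\tilde A)\le r$, while $S_r(A)\ge mr^{-\alpha}$.

*Part 3.* The operator $T_0$ has rank one and trace one, so $\lambda_1\ge w_0>0$. Theorem 3.2 does not use Assumption 2.2, and with $\theta=1/d$ it gives $p_1(\tilde A)\ge w_0-o(1)$. ∎
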